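# A SHORT PROOF OF MONOTONICITY OF THE LAGRANGIAN FUNCTION FOR POWER BARRIERS AND QUASIBARRIERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hamala and Halická proved that, in convex programming, the Lagrangian function is monotonic along the trajectories of the logarithmic barrier, the inverse barriers and the root quasibarriers. Their theorem is obtained here by subtracting two inequalities. The argument needs neither second derivatives nor an auxiliary dual problem. It is also shown that, apart from scaling and additive constants, every other transformation function of their class violates monotonicity on some LP-problem without redundant constraints.

*Key words and phrases.* Convex programming, Lagrangian function, barrier and quasibarrier methods, dual bound.

## 1. Introduction

For each value of its parameter, an interior point method gives an upper and a lower bound on the optimal value of a convex program. The upper bound never gets worse as the parameter decreases. Hamala and Halická [**7**] proved the same for the lower bound when the transformation function is a power or a logarithm, and showed by an example that some restriction is needed. The purpose of this paper is to give a short direct proof of their monotonicity theorem.

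We work in the setting of [**7**]. The problem is

$$\text{Min}\ \{f(\mathbf x)\mid g_i(\mathbf x)\ge 0\quad (i=1,\dots,m)\}, \tag{1}$$

where $f,-g_i\in \mathbf C^1$ are convex on $\mathbb R^n$. The set $\mathbf K^0$ of points at which all $g_i$ are positive is assumed nonempty, and the optimal set is assumed nonempty and bounded. For $r>0$ the method minimizes

$$T(\mathbf x,r)=f(\mathbf x)+r\sum_{i=1}^m\Gamma[g_i(\mathbf x)],\qquad \mathbf x\in\mathbf K^0. \tag{2}$$

Here $\Gamma'=-1/\Pi$, and $\Pi$ is **admissible**, by which we mean a continuous increasing bijection of $(0,\infty)$ onto itself. Thus $\Gamma$ is convex and decreasing, and $T(\cdot,r)$ is convex. Under these assumptions (2) has a minimum point for every $r>0$ ([**4**, Theorem 25], [**6**]). As in [**7**], this classical fact serves only to ensure that the points under discussion exist.

The Lagrangian function of (1) is

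$$L(\mathbf x,\mathbf u)=f(\mathbf x)-\sum_{i=1}^m u_i\,g_i(\mathbf x).$$

To a minimum point $\mathbf x$ of (2) we attach the positive multipliers

$$u_i=\frac{r}{\Pi[g_i(\mathbf x)]}\qquad(i=1,\dots,m). \tag{3}$$

The equation $\nabla T(\mathbf x,r)=\mathbf 0$, which characterizes the minimum points, then reads

$$\nabla_x L(\mathbf x,\mathbf u)=\mathbf 0. \tag{4}$$

Since $L(\cdot,\mathbf u)$ is convex, it follows that

$$L(\mathbf x,\mathbf u)\le L(\mathbf z,\mathbf u)\qquad\text{for all }\mathbf z\in\mathbb R^n. \tag{5}$$

When the minimum point is unique we write $\mathbf x(r)$, $\mathbf u(r)$ and $L(r)=L[\mathbf x(r),\mathbf u(r)]$.

## 2. The Problem and a Review of Earlier Results

Taking for $\mathbf z$ in (5) an optimal solution $\mathbf x^*$ of (1), we get

$$L(\mathbf x,\mathbf u)\le f(\mathbf x^*)\le f(\mathbf x).$$

The question is: **for which $\Pi$ can a decrease of $r$ never worsen the lower bound?**

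The known positive answers for unrestricted constraint structure concern $\Pi(\xi)=\xi^h$. This is the logarithmic barrier for $h=1$, an inverse barrier for $h>1$, and a root quasibarrier for $0<h<1$. Megiddo [**8**] treated $h=1$ in linear programming. Den Hertog, Roos and Terlaky treated $h=1$ in convex programming [**2**] and $h>1$ in linear programming [**3**]. The main theorem of Hamala and Halická [**7**, Theorem 1] covers all $h>0$ in convex programming, for $\mathbf C^2$ data and nonsingular $\nabla^2T$. Its proof differentiates (3) and (4) along the trajectory and extracts the sign of $dL/dr$ from the resulting system.

A second route goes through the dual function $d(\mathbf u)=\inf_{\mathbf z}L(\mathbf z,\mathbf u)$. One shows that the multipliers maximize $d$ plus a regularizing term built from the Legendre transform of $\Gamma$. Dual constructions of this kind are given by Halická and Hamala [**5**], by Auslender, Cominetti and Haddou [**1**], and by Polyak [**9**, Theorems 4 and 5, for $h=1,2$]. One then applies to the regularized problem the classical comparison of two parameter values ([**4**]; see also [**9**, Theorem 3]). This gives monotonicity first of the regularizing term and then of $d$. It is the simplest earlier route known to us.

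**The first result**, in Section 3, is a direct proof of the whole of [**7**, Theorem 1]. It is related to the two routes as follows.

a) In contrast to [**7**], monotonicity is obtained without differentiating the trajectory, which need not even be unique. The second-order assumptions are used only to write down $dL/dr$, and that routine step is the same as in [**7**].

b) With the dual route we share the scaling $r^{1/h}$ and the use of (5), which is the familiar supergradient inequality for $d$. We dispense with the Legendre transform, the regularized problem, its optimality condition and the monotonicity of the regularizing term. The logarithm needs no separate formula. The device of combining two such inequalities is itself standard: it is how one proves that a subdifferential is monotone [**10**, §24].

**The second result**, in Section 4, is a converse. It extends the counterexample $\Pi(\xi)=e^\xi-1$ of [**7**, Theorem 2] to every admissible $\Pi$ that is not a multiple of a power. It also gives a negative answer to the question, raised at the end of Section 4 of [**7**], whether excluding redundant constraints ensures monotonicity. Section 3 does not depend on it.

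## 3. Monotonicity for $\Pi(\xi)=\xi^h$, $h>0$

**Theorem 1.** *Let problem* (1) *satisfy the assumptions of Section* 1, *and let $\Pi(\xi)=\xi^h$, $h>0$.*

*a) Let $0<s<r$. Let $\mathbf x$, $\mathbf y$ be any minimum points of $T(\cdot,r)$, $T(\cdot,s)$, with multipliers $\mathbf u$, $\mathbf v$ respectively. Then*

$$L(\mathbf x,\mathbf u)\le L(\mathbf y,\mathbf v).$$

*b) Suppose also that $f,g_i\in\mathbf C^2$ and that $\nabla^2T(\cdot,r)$ is nonsingular on $\mathbf K^0$ for all $r>0$. Then $\mathbf x(r)$ is unique, $\mathbf x(r)$ and $\mathbf u(r)$ are $\mathbf C^1$, and*

$$\frac{dL}{dr}=-\sum_{i=1}^m\frac{du_i}{dr}\,g_i(\mathbf x(r))\le0. \tag{6}$$

*Proof.* a) Put $q=1/h$ and $\Delta=L(\mathbf y,\mathbf v)-L(\mathbf x,\mathbf u)$. By (3), $g_i(\mathbf x)=r^qu_i^{-q}$ and $g_i(\mathbf y)=s^qv_i^{-q}$. By (5), $L(\mathbf y,\mathbf v)\le L(\mathbf x,\mathbf v)$ and $L(\mathbf x,\mathbf u)\le L(\mathbf y,\mathbf u)$. Hence

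$$\Delta\le L(\mathbf x,\mathbf v)-L(\mathbf x,\mathbf u)=r^q\sum_{i=1}^m(u_i-v_i)\,u_i^{-q}, \tag{7}$$

$$\Delta\ge L(\mathbf y,\mathbf v)-L(\mathbf y,\mathbf u)=s^q\sum_{i=1}^m(u_i-v_i)\,v_i^{-q}. \tag{8}$$

Divide (7) by $r^q$ and (8) by $s^q$, and subtract:

$$(s^{-q}-r^{-q})\,\Delta\ \ge\ \sum_{i=1}^m(u_i-v_i)(v_i^{-q}-u_i^{-q}). \tag{9}$$

Since $t^{-q}$ is decreasing, every term on the right is nonnegative and the coefficient of $\Delta$ is positive. So $\Delta\ge0$.

b) By the implicit function theorem, near any of its solutions the equation $\nabla T(\mathbf x,r)=\mathbf 0$ determines $\mathbf x$ uniquely as a $\mathbf C^1$ function of $r$. For fixed $r$ the solutions form a convex set, so there is only one. Thus $\mathbf x(r)$ is $\mathbf C^1$, and by (3) so is $\mathbf u(r)$. The chain rule and (4) give the equality in (6), and part a) gives the sign. □

**Remark 1.** The proof also settles the case of equality in a). If $\mathbf u\ne\mathbf v$, the right side of (9) is positive, so $\Delta>0$. If $\mathbf u=\mathbf v$, then $\Delta=0$ by (7) and (8).

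**Remark 2.** Theorem 1 holds equally for $\Pi(\xi)=c\,\xi^h$ with $c>0$, because the factor $c$ only rescales $r$.

## 4. Counterexamples for Every Other Admissible $\Pi$

For $a,b,\varepsilon>0$ consider the LP-problem

$$\text{Min}\ \{x_1\mid ax_1\ge0,\quad bx_1+x_2+\varepsilon\ge0,\quad bx_1-x_2+\varepsilon\ge0\}. \tag{10}$$

We have $(1,0)\in\mathbf K^0$, and the optimal set is $\{0\}\times[-\varepsilon,\varepsilon]$, so the assumptions of Section 1 hold. No constraint is redundant: the points $(-\varepsilon/b,0)$, $(0,-2\varepsilon)$, $(0,2\varepsilon)$ violate only the first, the second and the third constraint respectively.

**Theorem 2.** *Let $\Pi$ be admissible and not of the form $c\,\xi^h$ with $c,h>0$. Then there are $a,b,\varepsilon>0$ for which the function $L(r)$ of problem* (10) *is not monotonic.*

*Proof.* For (10), equation (4) says that

$$au_1+b(u_2+u_3)=1,\qquad u_2=u_3. \tag{11}$$

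By (3) and the injectivity of $\Pi$, the second equation means $x_2=0$. With $x_1=t>0$, the first becomes

$$r=\rho(t):=\left[\frac{a}{\Pi(at)}+\frac{2b}{\Pi(bt+\varepsilon)}\right]^{-1}.$$

The function $\rho$ is an increasing bijection of $(0,\infty)$ onto itself, so $t$ may serve as the parameter of the trajectory. From (11) we obtain

$$L(\rho(t))=-2\varepsilon u_2=-\frac{2\varepsilon}{2b+aQ(t)},\qquad\text{where}\quad Q(t)=\frac{u_1}{u_2}=\frac{\Pi(bt+\varepsilon)}{\Pi(at)}. \tag{12}$$

Thus $L$ is negative and tends to $0$ as $t\to0_+$. If $L$ is monotonic, it must therefore be nonincreasing, and by (12) so is $Q$.

Suppose this happens for all $a,b,\varepsilon>0$. Letting $\varepsilon\to0_+$, we find that $\Pi(bt)/\Pi(at)$ is nonincreasing in $t$. Interchanging $a$ and $b$ shows the same for its reciprocal, so the ratio is constant in $t$. For $a=1$ this gives

$$\Pi(bt)\,\Pi(1)=\Pi(b)\,\Pi(t)\qquad(b,t>0).$$

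Hence $\tau\mapsto\ln[\Pi(e^\tau)/\Pi(1)]$ is additive. Being continuous and increasing, it equals $h\tau$ for some $h>0$. So $\Pi(\xi)=\Pi(1)\,\xi^h$, contrary to the hypothesis. □

**Remark 3.** The feasible set of (10) is unbounded. For $\Pi(\xi)=e^\xi-1$ there is also a bounded example without redundant constraints. Take $a=\varepsilon=1$ and $b=2$. Then $Q(t)\to\infty$ both as $t\to0_+$ and as $t\to\infty$. By (12) there are $0<t_1<t_2<t_3$ such that $L$ is strictly smaller at $\rho(t_2)$ than at $\rho(t_1)$ and $\rho(t_3)$.

Add the constraint $M-x_1\ge0$, which makes the feasible set a trapezoid with one side for each constraint. For large $M$, equations (3) and (4) show that $(t_j,0)$ is the minimum point for the parameter $r_j>0$ given by

$$\frac1{r_j}=\frac1{\rho(t_j)}-\frac1{e^{M-t_j}-1}\qquad(j=1,2,3).$$

As $M\to\infty$ we have $r_j\to\rho(t_j)$, so the first three multipliers tend to their former values. The new term of the Lagrangian, $-r_j(M-t_j)/(e^{M-t_j}-1)$, tends to zero. Therefore, for large $M$, the new problem has $r_1<r_2<r_3$ and $L(r_2)<\min\{L(r_1),L(r_3)\}$.
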